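\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\br}{\bar\rho}
\begin{document}
\title{The P\'olya Divergence: Converse Sanov Theorems, Subsampling
and a Critical Number of Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which $f$-divergences are Sanov rates of urn sampling. If,
for every sampling distribution, the rates of an exchangeable sample
and of a fixed fraction of it are given by two $f$-divergences, then
the rate of the subsample is a P\'olya divergence. For color-blind
schemes with $m\ge3$ colors and a positive sampling fraction, we find
a necessary and sufficient condition for a differentiable, strictly
convex $f$ to give the rate at all urn compositions. With nonnegative
real weights, the P\'olya divergence with parameter $c<0$ meets it
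exactly when $-1/c\in\{1,\dots,m-1\}\cup(m-1,\infty)$. With integer
counts, it does so exactly when $-1/c$ is an integer.
\end{abstract}

\section{Introduction}

An urn holds $N$ balls, of which $\alpha_i$ have color $i$,
$i=1,\dots,m$. A sampling scheme produces $n$ draws, whose relative
frequencies form the type $\nu^n$. In the P\'olya Eggenberger (PE)
scheme, each drawn ball goes back with $c$ further balls of its
color. Let $\alpha/N\to q$ and $n/N\to\beta\in(0,1)$.\footnote{The
introduction of \cite{GN} writes $\beta=N/n$, but its formulas and
its numerical example use $n/N$.} Grendar and Niven \cite{GN} showed
that, provided $-nc\le\min_i\alpha_i$, the type obeys a Sanov Theorem
whose rate is the P\'olya divergence
\begin{gather*}
I_\beta^c(p\,||\,q)=\sum_{i=1}^m q_i f_{\beta c}(p_i/q_i),\\
f_\theta(x)\triangleq x\log x-\frac{1+\theta x}{\theta}
\log\frac{1+\theta x}{1+\theta},\qquad\theta>-1.
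\end{gather*}
Here $f_\theta(x)\triangleq\infty$ if $1+\theta x<0$, and
$f_0(x)\triangleq x\log x-x+1$ gives the Kullback Leibler (KL)
divergence. The resulting Conditional Limit Theorem (CoLT) justifies
a P\'olya version of the Maximum Relative Entropy (MaxEnt) method.
They also point out that each sampling scheme may have a relative
entropy of its own.

This work asks the converse question: \emph{which relative entropies
have a sampling scheme?} Without a restriction on the scheme, every
$f$-divergence $D_f$ has one. It suffices to pick a type with
probability proportional to $e^{-nD_f(\nu^n||q)}$ and to list the
draws in random order. The PE scheme, however, has two further
properties. Its rate is still an $f$-divergence when the sampling is
stopped early, and for $c\ge-1$ it can be run without looking at the
colors.

We determine what each property forces. The first forces the stopped
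sample to have a P\'olya rate (Theorem 1). For smooth, strictly
convex $f$ and $m\ge3$, the second is equivalent to an interpolation
condition at $m$ points (Theorem 2), which we solve for the P\'olya
divergence (Theorem 3).

\section{$f$-divergences as Sanov rates}

A \emph{generator} is a lower semicontinuous convex function
$f:[0,\infty)\to[0,\infty]$ that vanishes at $1$, is finite near $1$
and is not identically zero. The interior of its domain is
$(x_-,x_+)$. For $q>0$, let
$D_f(p\,||\,q)\triangleq\sum_iq_if(p_i/q_i)$, and let
$f^*(\lambda)\triangleq\sup_{x\ge0}\{\lambda x-f(x)\}$.

Random probability vectors $\nu^n$ have the \emph{rate} $I$, a lower
semicontinuous function on the simplex, if
$\frac1n\log P(\nu^n\in\Pi)$ has lower limit at least $-\inf_\Pi I$
for open $\Pi$, and upper limit at most $-\inf_\Pi I$ for closed
$\Pi$.

An \emph{exchangeable scheme} gives, for each $n$, an exchangeable
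vector of $n$ colors. No relation between different $n$ is assumed.
Fix $\rho\in(0,1)$ and put $\br\triangleq1-\rho$. The
\emph{subsample} consists of the first $\lfloor\rho n\rfloor$ draws.
Its rate is also normalized by $n$. For $x,r\ge0$, write
\begin{gather*}
y\triangleq\rho x+\br r,\\
K(x,r)\triangleq\rho x\log x+\br r\log r-y\log y.
\end{gather*}
The function $K$ is nonnegative, convex and homogeneous of degree
one, and $K(x,x)=0$. For $x>0$ it is strictly convex in $r$, tends to
infinity with $r$, and satisfies $\partial_rK=\br\log(r/y)$.

Three properties will be used.

1) Derivative and conjugate. Where they are finite,
\begin{gather*}
f_\theta'(x)=\log\frac{(1+\theta)x}{1+\theta x},\\
f_\theta^*(\lambda)=-\frac1\theta\log(1+\theta-\theta e^\lambda),
\qquad f_0^*(\lambda)=e^\lambda-1.
\end{gather*}

2) Chain rule. Let $u\triangleq\frac{1+\rho\theta x}{1+\rho\theta}>0$
and $\theta'\triangleq\frac{\br\theta}{1+\rho\theta}$. Then
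$$
f_\theta(y)+K(x,r)=\rho f_{\rho\theta}(x)+\br\,u f_{\theta'}(r/u).
$$

3) Subsampling. If the type of an exchangeable scheme has rate $I$,
then the type of the subsample has rate
\begin{equation}\label{sub}
J(p)=\min_s\Big\{I(\rho p+\br s)+\sum_iK(p_i,s_i)\Big\},
\end{equation}
where $s$ ranges over the simplex.

\begin{IEEEproof}
Property 1 follows by differentiation. For Property 2, substitute
$u+\theta'r=\frac{1+\theta y}{1+\rho\theta}$ and
$1+\theta'=\frac{1+\theta}{1+\rho\theta}$. The terms in $\log u$ then
cancel.

Property 3 is standard; cf.\ \cite{DZ}, \cite{Tr}. Given the type of
the whole sample, all orders are equally likely. The conditional
probability that its two parts have compatible types $p$ and $s$ is
a ratio of multinomial coefficients. It equals
$\exp\{-n\sum_iK(p_i,s_i)+o(n)\}$, uniformly in $p,s$. There are
polynomially many types, and every $n$-type near $\rho p+\br s$ splits
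into types near $p$ and $s$. So the pair of types has the rate in
braces, and minimizing over $s$ gives (\ref{sub}).
\end{IEEEproof}

\section{Converse Sanov Theorem for Exchangeable Sampling}

\begin{thm}[Two sample sizes]
Let $m\ge2$ and let $f$ be a generator. For each $q>0$, consider an
exchangeable scheme with rate $D_f(\cdot\,||\,q)$, and let $J_q$ be
the rate of its subsample. The following are equivalent.

$a)$ There is a generator $g$ with $J_q=D_g(\cdot\,||\,q)$ for all
$q>0$.

$b)$ There is $\theta>-1$ such that $f=f_\theta$ on $[y_0,\infty)$,
where $y_0\triangleq\br/(1+\rho\theta)<1$.

In that case $J_q=\rho D_{f_{\rho\theta}}(\cdot\,||\,q)$ on the whole
simplex.
\end{thm}

\smallskip

\begin{IEEEproof}
Put $\Psi(x,r)\triangleq f(y)+K(x,r)\ge0$, with $\Psi=\infty$ for
$r<0$. With $x_i=p_i/q_i$, formula (\ref{sub}) reads
\begin{equation}\label{J}
J_q(p)=\min\Big\{\sum_iq_i\Psi(x_i,r_i):\ \sum_iq_ir_i=1\Big\}.
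\end{equation}

Assume $b)$, and let $0<x<x_+/\rho$. The choice $r=u$ of Property 2
gives $y>y_0$. By that property it is a local minimizer of
$\Psi(x,\cdot)$, with value $\rho f_{\rho\theta}(x)$. By convexity it
is a global minimizer. Since $u$ is affine in $x$ and equals $1$ at
$x=1$, these minimizers satisfy the constraint in (\ref{J}). This
proves $J_q=\rho D_{f_{\rho\theta}}$ when all $x_i\in(0,x_+/\rho)$.
Both sides are infinite if some $x_i>x_+/\rho$. Both are convex and
lower semicontinuous in $p$, which settles the boundary cases.

Now assume $a)$. Take $0<x_1<1<x_2$, and give the colors $2,\dots,m$
the common ratio $x_2$. By convexity they can be given a common $r$
in (\ref{J}), so we may take $m=2$. Then $q_1|x_1-1|=q_2|x_2-1|$, and
the constraint says that $r_i=1+\kappa(x_i-1)$ for some real
$\kappa$. Define
$$
E(x)\triangleq\frac{g(x)}{|x-1|},\qquad
V(x,\kappa)\triangleq\frac{\Psi(x,1+\kappa(x-1))}{|x-1|}.
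$$
Both are nonnegative, and $a)$ gives, for all $0<x_1<1<x_2$,
\begin{equation}\label{add}
E(x_1)+E(x_2)=\min_\kappa\{V(x_1,\kappa)+V(x_2,\kappa)\}.
\end{equation}

\emph{Step 1: $f$ is differentiable at $1$.} Let $\omega<\infty$ be
the length of the subdifferential $\partial f(1)$. The value
$\kappa_0\triangleq-\rho/\br$ gives $y=1$ and $r=(1-\rho x)/\br$. For
$x_2<1/\rho$, put
$$
v_1\triangleq\log\frac{1-\rho x_1}{\br},\qquad
v_2\triangleq-\log\frac{1-\rho x_2}{\br}.
$$
These range over $(0,-\log\br)$ and $(0,\infty)$, respectively. The
function minimized in (\ref{add}) has subdifferential
$\br([-\omega,\omega]-v_1-v_2)$ at $\kappa_0$. Hence, with
$\Delta(x)\triangleq V(x,\kappa_0)-E(x)$,
$$
\Delta(x_1)+\Delta(x_2)=0\iff v_1+v_2\le\omega.
$$
Suppose $\omega>0$, and let $\delta>0$ be small. The equation on the
left holds for $(v_1,v_2)=(\delta,\delta)$, $(2\delta,\delta)$ and
$(\delta,\omega-\delta)$. Being additive, it then holds for
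$(2\delta,\omega-\delta)$, a contradiction. Thus $f'(1)=0$.

\emph{Step 2: the minimizer does not depend on $x$.} Since $K$
vanishes to second order at $(1,1)$, Step 1 gives $V(x,\kappa)\to0$
as $x\to1$, for every $\kappa$. By (\ref{add}), also $E(x)\to0$. Let
one of $x_1,x_2$ tend to $1$ in (\ref{add}). Since $V\ge0$, we obtain
$E(x)=\min_\kappa V(x,\kappa)$ for every positive $x\ne1$.

For $x<x_+/\rho$ this minimum is finite and is attained at a unique
point. Equation (\ref{add}) now says that the minimum of the sum is
the sum of the minima. So the minimizers for $x_1$ and $x_2$
coincide, and one value $\kappa$ serves all $x\in(0,x_+/\rho)$.

\emph{Step 3: identification of $f$.} For such $x$ the minimizer
$r=1+\kappa(x-1)$ is positive, because $\partial_rK(x,0+)=-\infty$.
The condition for a minimum is
$$
\log(y/r)\in\partial f(y),\qquad y=1+\tau(x-1),
$$
where $\tau\triangleq\rho+\br\kappa$. If $\tau=0$, then $y=1$, so
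$r=1$ by Step 1. This gives $\kappa=0$ and $\tau=\rho$, a
contradiction. Hence $r=1+\sigma(y-1)$, where
$\sigma\triangleq\kappa/\tau$ and $\tau(1-\br\sigma)=\rho$. On the
open interval swept out by $y$, the subdifferential has a continuous
selection, and therefore
\begin{equation}\label{der}
f'(y)=\log\frac{y}{1+\sigma(y-1)}.
\end{equation}
Convexity gives $\sigma\le1$, so $\tau>0$.

If $x_+<\infty$, the inequalities $\rho x<y\le x_+$ show that
$y\to x_+$ and $r\to0$ as $x\to x_+/\rho$. So (\ref{der}) holds on
$(1-\tau,x_+)$, and $x_+$ is either infinite or the zero of the
denominator. The value $\sigma=1$ would give $\tau=1$ and $f\equiv0$.
Thus $\theta\triangleq\sigma/(1-\sigma)>-1$ is well defined, and
$1-\tau=y_0$. Property 1 and lower semicontinuity give $b)$.
\end{IEEEproof}

Below $y_0$ the generator can be any convex continuation. The reason
is that a subsample which misses a color is most probably completed
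to a sample in which that color has ratio $y_0$. Smaller ratios play
no part in the rate of the subsample.

\section{Converse Sanov Theorem for Color-blind Sampling}

Fix $N=N(n)$ with $n/N\to\beta\in(0,1)$. Let $\mathbb S$ be
$\mathbb Z_+=\{0,1,\dots\}$ or $\mathbb R_+=[0,\infty)$. A
\emph{color-blind scheme} gives, for each $n$, an exchangeable vector
$(W_1,\dots,W_N)\in\mathbb S^N$ with sum $n$. Here $W_j$ is the number
of times ball $j$ is drawn, or the weight it receives. The $W_j$ may
depend on one another in any way, but their law does not depend on
the coloring. The type is
$$
\nu_i^n=\frac1n\sum_{j\text{ of color }i}W_j.
$$
The PE scheme with $c\ge-1$ is color-blind: credit each draw to the
original ball from which the drawn one descends.

We call $D_f$ \emph{$m$-realizable over $\mathbb S$} if, under a
single color-blind scheme, $\nu^n$ has rate $D_f(\cdot\,||\,q)$
whenever there are $m$ colors and $\alpha/N\to q>0$.

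A generator is \emph{regular} if it is differentiable and strictly
convex on $(x_-,x_+)$. Then $\Lambda\triangleq f'((x_-,x_+))$ is an
open interval containing $0$, on which $f^*$ is differentiable with
derivative $(f')^{-1}$. Put
$$
\phi(\lambda)\triangleq\exp\{\beta f^*(\lambda)\}.
$$
A \emph{minorant} is a function $\psi(\lambda)=\int
e^{\lambda w}\xi(dw)$, with $\xi$ a positive measure on $\mathbb S$,
such that $\psi\le\phi$ on $\mathbb R$. Since $\phi(0)=1$, the mass of
$\xi$ is at most one.

\begin{thm}[Color-blind schemes]
Let $m\ge3$ and let $f$ be regular. Then $D_f$ is $m$-realizable over
$\mathbb S$ if and only if, for all $\lambda_1<\dots<\lambda_m$ in
$\Lambda$ with $\lambda_1<0<\lambda_m$, some minorant equals $\phi$ at
$\lambda_1,\dots,\lambda_m$.
\end{thm}

\smallskip

\begin{IEEEproof}
We begin with necessity. For $\phi(t)<\infty$, let
$h_t(w)\triangleq e^{tw}/\phi(t)$. For a probability vector $q>0$ and
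any $\lambda\in\mathbb R^m$ with all $\phi(\lambda_i)$ finite, let
$$
Z(w)\triangleq\sum_{i=1}^mq_ih_{\lambda_i}(w),\qquad
M_n\triangleq\mathbb E\prod_{j=1}^NZ(W_j).
$$
Call $(q,\lambda)$ \emph{balanced} if $\lambda_i=f'(x_i)$ with
$x_i\in(x_-,x_+)$ and $\sum_iq_ix_i=1$.

\emph{Step 1: $M_n\le e^{o(n)}$, with equality for balanced pairs.}
Expand the product as a sum over colorings. This shows that $M_n$ is
the average of
$$
R_n(\alpha)\triangleq\mathbb E_\alpha\,
e^{n\sum_i\lambda_i\nu_i^n}\prod_i\phi(\lambda_i)^{-\alpha_i}
$$
over a multinomial $(N,q)$ composition $\alpha$. If
$\alpha/N\to\tilde q>0$, Varadhan's lemma \cite{DZ} shows that
$\frac1n\log R_n(\alpha)$ tends to
$$
\max_p\sum_i\{\lambda_ip_i-\tilde q_if(p_i/\tilde q_i)
-\tilde q_if^*(\lambda_i)\}\le0.
$$
The maximum is zero when $(\tilde q,\lambda)$ is balanced, which
gives the lower bound on $M_n$. By compactness,
$R_n(\alpha)\le e^{o(n)}$ uniformly on $\min_i\alpha_i\ge\eta N$, for
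each $\eta>0$.

It remains to control the other compositions. For large $n$, at least
half of the $W_j$ lie in $[0,2]$. On that interval
$Z\le Cq_ih_{\lambda_i}$ for every $i$, with a constant $C$. Let $\eta$
be small. Choose $m\lceil\eta N\rceil$ of these balls and prescribe
their colors, $\lceil\eta N\rceil$ of each. It follows that
$\prod_jZ(W_j)$ is at most $C^{m\lceil\eta N\rceil}$ times the part of
its expansion with $\min_i\alpha_i\ge\eta N$. Take expectations, and
let $n\to\infty$ and then $\eta\to0$.

\emph{Step 2: a one-ball inequality.} Fix a balanced pair. Let
$\mu_n$ be the law of $W_1$ after the scheme is tilted by the density
$\prod_jZ(W_j)/M_n$. By exchangeability $\mu_n$ has mean $n/N$. So a
subsequence converges weakly to a law $\mu$ on $\mathbb S$ with mean
at most $\beta$.

Let $Z'$ and $M_n'$ belong to any other pair $(q',\lambda')$. Jensen's
inequality and Step 1 give
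$$
N\int\log(Z'/Z)\,d\mu_n\le\log(M_n'/M_n)\le o(n).
$$
If $\max_i\lambda_i'\ge\max_i\lambda_i$, the integrand is continuous
and bounded below on $\mathbb R_+$. In that case
\begin{equation}\label{ml}
\int\log(Z'/Z)\,d\mu\le0.
\end{equation}
Take $\lambda'=\lambda$ and differentiate in $q'$ at $q$. The
integrals of the bounded functions $h_{\lambda_i}/Z$ must all be
equal. Their $q$-average is one, so
\begin{equation}\label{touch}
\int h_{\lambda_i}/Z\,d\mu=1,\qquad i=1,\dots,m.
\end{equation}

\emph{Step 3: a rare color.} Let $\lambda$ be as in the theorem. Since
$x_1<1<x_m$ and $m\ge3$, there are balanced pairs
$(q^\epsilon,\lambda)$ with $q_2^\epsilon=\epsilon\to0$, whose other
weights have positive limits. Denote the corresponding objects by
$Z_\epsilon$ and $\mu_\epsilon$. Then $Z_\epsilon\to Z_0>0$ locally
uniformly, and $\mu_\epsilon\to\mu_0$ weakly along a subsequence. Put
$\xi(dw)\triangleq\mu_0(dw)/Z_0(w)$.

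The functions $h_{\lambda_i}/Z_\epsilon$ are uniformly bounded,
because $\lambda_i\le\lambda_m$ and $q_m^\epsilon$ stays away from
zero. So (\ref{touch}) passes to the limit and gives
$\psi(\lambda_i)=\phi(\lambda_i)$.

Now let $\phi(t)<\infty$. Apply (\ref{ml}) with the same weights, and
with $\lambda_2$ replaced by $t$:
$$
\int\frac1\epsilon\log\Big(1+\epsilon\,
\frac{h_t-h_{\lambda_2}}{Z_\epsilon}\Big)d\mu_\epsilon\le0.
$$
The integrands are uniformly bounded below, and they converge locally
uniformly to $(h_t-h_{\lambda_2})/Z_0$. Hence
$\int h_t\,d\xi\le\int h_{\lambda_2}\,d\xi=1$, that is,
$\psi(t)\le\phi(t)$. Necessity is proved.

\emph{Step 4: sufficiency.} Let $\mathcal T_n$ be the set of pairs
$(\alpha,p)$, where $\alpha$ is a positive composition of $N$ and $p$
is an $n$-type, such that all $x_i=Np_i/\alpha_i$ lie in $(x_-,x_+)$.
It has polynomially many elements. For each pair, the numbers
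$f'(x_i)$ are all zero or take both signs. Adding points if
necessary, we find a minorant that equals $\phi$ at all of them. Let
$\xi_{\alpha,p}$ be its measure.

Let $Q_n$ be the sum over $\mathcal T_n$ of the product measures
$\xi_{\alpha,p}^{\otimes N}$, restricted to
$|\sum_jw_j-\beta N|\le mN^{2/3}$. This measure is exchangeable and
does not depend on the actual coloring.

Color the balls so that $\alpha/N\to q>0$, and let $S_i$ be the total
weight of color $i$. For every $\lambda\in\mathbb R^m$,
$$
\int e^{\sum_i\lambda_iS_i}\,dQ_n\le
|\mathcal T_n|\prod_i\phi(\lambda_i)^{\alpha_i}.
$$
Markov's inequality and $f^{**}=f$ give
$$
\lim_{\delta\to0}\limsup_n\frac1n\log Q_n(|S/n-p|<\delta)
\le-D_f(p\,||\,q).
$$

For the lower bound, let all $p_i/q_i$ lie in $(x_-,x_+)$, and take
types $p^n\to p$. Use only the term $\xi=\xi_{\alpha,p^n}$. Its contact
points $\lambda_i=f'(x_i)$ stay in a compact subset of $\Lambda$. Give
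the balls of color $i$ independent weights with law
$h_{\lambda_i}\,d\xi$. This is a probability law with mean $\beta x_i$,
since $\psi$ is tangent to $\phi$ at $\lambda_i$. Its variance is
bounded in $n$, since $\psi\le\phi$.

By Chebyshev's inequality, with probability tending to one,
$|S_i-\beta Np_i^n|\le N^{2/3}$ for all $i$. Undoing the tilt, we see
that this event has $Q_n$-measure at least $e^{-nD_f(p||q)-o(n)}$. Any
other $p$ with finite divergence is reached along the segment from
$q$.

In particular $Q_n$ has total mass $e^{o(n)}$, so normalizing it
changes neither bound. Finally, go through the balls in random order,
adding or removing weight within $\mathbb S$ until the total is $n$.
This changes $S/n$ by $o(1)$, uniformly, and yields a color-blind
scheme. As the simplex is compact, the two local bounds show that its
rate is $D_f(\cdot\,||\,q)$.
\end{IEEEproof}

\section{Further Results}

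The two arguments above lead to three additional results.

\subsection{A critical number of colors}

The P\'olya divergence is defined for all real $c>-1/\beta$. For
$c\ne0$, Property 1 gives
$\phi(\lambda)=(1+\beta c-\beta ce^\lambda)^{-1/c}$. When $c<0$ and
$-1/c$ is not an integer, this is not a moment generating function.
The divergence may still be realizable.

\begin{thm}[Realizability of the P\'olya divergence]
Let $m\ge3$ and $c>-1/\beta$. If $c\ge0$, then $I_\beta^c$ is
$m$-realizable over both $\mathbb Z_+$ and $\mathbb R_+$. Let $c<0$ and
$\gamma\triangleq-1/c$. Then $I_\beta^c$ is $m$-realizable over
$\mathbb Z_+$ if and only if $\gamma$ is an integer, and over
$\mathbb R_+$ if and only if
$$
\gamma\in\{1,2,\dots,m-1\}\cup(m-1,\infty).
$$
\end{thm}

\smallskip

\begin{IEEEproof}
For $c>0$, $c=0$ and integer $\gamma$, the function $\phi$ is the
moment generating function of a negative binomial, Poisson and
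binomial law, respectively. Theorem 2 applies with $\psi=\phi$.

Let $\gamma$ be noninteger, and put $b\triangleq-\beta c\in(0,1)$. Then
\begin{equation}\label{phi}
\phi(\lambda)=(1-b+be^\lambda)^\gamma,\qquad\Lambda=\mathbb R.
\end{equation}
Letting $\lambda\to\infty$ shows that the measure of every minorant is
carried by $[0,\gamma]$. Over $\mathbb Z_+$ this gives
$\psi'/\psi\le\lfloor\gamma\rfloor$, whereas $\phi'/\phi\to\gamma$. So
no minorant touches $\phi$ at a large $\lambda_m$.

Over $\mathbb R_+$, consider the Hankel matrix
$\mathsf H\triangleq[\phi^{(i+j)}(0)]_{i,j=0}^m$. With
$\chi(u)\triangleq(e^u-1)/(1-b+be^u)$, we have
$$
\phi(u+v)=\phi(u)\phi(v)\{1+b(1-b)\chi(u)\chi(v)\}^\gamma.
$$
Expand the last factor by the binomial series. Since
$\phi(u)\chi(u)^j=u^j+O(u^{j+1})$, the matrix $\mathsf H$ is congruent
to the diagonal matrix with entries
$$
\binom\gamma j\{b(1-b)\}^j,\qquad j=0,\dots,m.
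$$
Thus $\mathsf H$ is positive definite if $\gamma>m-1$. If $\gamma<m-1$,
the entry with $j=\lfloor\gamma\rfloor+2$ is negative.

Suppose that $I_\beta^c$ is $m$-realizable. Let all $m$ contact points
tend to $0$, and take a weak limit of the measures on $[0,\gamma]$.
Each contact point is at least a double zero of $\phi-\psi$. So the
limit is a minorant for which $\phi-\psi$ has a zero of order at least
$2m$ at $0$, and $(\phi-\psi)^{(2m)}(0)\ge0$. Hence $\mathsf H$ is the
moment matrix of a positive measure, plus a nonnegative number in its
last diagonal entry. It is therefore positive semidefinite, and
$\gamma>m-1$.

Conversely, for $\gamma>m-1$ the required minorants are constructed in
Appendix A.
\end{IEEEproof}

\begin{ex}
Let $c=-2/5$. One color-blind scheme with real weights has rate
$I_\beta^c$ for every three-color urn. No color-blind scheme has this
rate for every four-color urn.
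\end{ex}

\subsection{Integer counts}

For the P\'olya divergence, dependence on $m\ge3$ appears only with
real weights. For other divergences it occurs with ordinary counts.

\begin{thm}[Strict hierarchy]
For each $m\ge3$ there is a regular $f$ such that $D_f$ is
$m$-realizable, but not $(m+1)$-realizable, over $\mathbb Z_+$.
\end{thm}

\smallskip

\begin{IEEEproof}
Let $\ell\triangleq2m-1$. For small $\epsilon>0$, let
$\Phi(z)\triangleq\sum_{k=0}^{2\ell}a_kz^k$, where $a_\ell=-\epsilon$
and all other $a_k=1$. Then $\Phi>0$ on $(0,\infty)$. With
$z=e^\lambda$, the second derivative of $\log\Phi(e^\lambda)$ equals
$$
\Phi(z)^{-2}\sum_{j<k}a_ja_k(k-j)^2z^{j+k}.
$$
It is positive for small $\epsilon$, because every exponent with a
negative term also has a positive term not involving $\epsilon$.

Let $z_0$ solve $z\Phi'(z)/\Phi(z)=\beta$. It has a finite positive
limit as $\epsilon\to0$. The formula
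$\phi(\lambda)=\Phi(z_0e^\lambda)/\Phi(z_0)$ defines a regular
generator with $\Lambda=\mathbb R$. Its minorants correspond to
polynomials with nonnegative coefficients that lie below $\Phi$ on
$(0,\infty)$.

Let $z_1<\dots<z_m$ be positive, with $z_1<z_0<z_m$, and put
$$
B(z)=\sum_kB_kz^k\triangleq\prod_{i=1}^m
\Big(\frac{z-z_i}{1+z_i}\Big)^2.
$$
The numbers $(-1)^kB_k$ form the law of a sum of $2m$ independent
Bernoulli variables, two with each success probability $1/(1+z_i)$.
The chance of at least one success and one failure is at least
$z_0/(1+z_0)^2$. So $|B_k|\ge\delta$ for some $1\le k\le\ell$, where
$\delta>0$ depends neither on the $z_i$ nor on small $\epsilon$.

Take $R(z)=z^{\ell-k}$ if $k$ is odd, and $R(z)=z^{\ell-k-1}(z-1)^2$ if
$k$ is even. Then $RB$ is nonnegative and has degree at most $2\ell$.
Its coefficients have modulus at most $4$, and that of $z^\ell$ is at
most $-\delta$. For $\epsilon\le\delta/4$, the polynomial
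$\Phi-(\epsilon/\delta)RB$ has nonnegative coefficients and touches
$\Phi$ from below at all $z_i$. This gives $m$-realizability.

If $D_f$ were $(m+1)$-realizable, we could let $m$ contact points tend
to $z=0$. The minorants have degree at most $2\ell$ and bounded
coefficients. A limit of them would agree with $\Phi$ modulo $z^{2m}$,
and so have the negative coefficient $-\epsilon$. This is impossible.
\end{IEEEproof}

\subsection{A single urn}

Theorem 1 compares different $q$. For analytic rates and at least four
colors, one urn suffices. The $f$-divergence form can then be weakened
to the sum form to which Csisz\'ar's locality axiom leads \cite{Cs}.

\begin{thm}[Local rates]
Let $m\ge4$ and $q>0$. Let an exchangeable scheme have rate
$\sum_iF_i(p_i)$, where each $F_i$ is real analytic on $(0,1)$ with
$F_i''>0$ and $F_i(q_i)=F_i'(q_i)=0$. The rate of the subsample has
the form $\sum_iG_i(p_i)$ for $p>0$ if and only if there is
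$\theta>-1$ such that $F_i=q_if_\theta(\cdot/q_i)$ on $(0,1)$ for all
colors with at most one exception.
\end{thm}

\smallskip

\begin{IEEEproof}
Put $\Psi_i(x,r)\triangleq F_i(y)+K(x,r)$ and
$A_i(y)\triangleq ye^{-F_i'(y)}$. For a probability vector $(y_i)$
near $q$, let
$$
T=\sum_iA_i(y_i),\quad s_i=\frac{A_i(y_i)}T,\quad
p_i=\frac{y_i-\br s_i}\rho.
$$
Then $p>0$, and $s$ satisfies the Lagrange condition in (\ref{sub}).
So $s$ is the minimizer, and $J$ is smooth near $p$ by the implicit
function theorem. Minimizing the second-order expansion over
$\sum_ids_i=0$ shows that the Hessian of $J$ is a diagonal form plus a
positive multiple of $(\sum_iv_i\,dp_i)^2$, where
$$
v_i=\frac{\partial_x\partial_r\Psi_i}{\partial_r^2\Psi_i}
=\frac{-\rho A_i'(y_i)}{T-\br A_i'(y_i)}.
$$

Suppose $J$ has sum form, and let $i,j,k,l$ be distinct. The mixed
derivative of $J$ along $e_i-e_j$ and $e_k-e_l$ vanishes. Hence
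$(v_i-v_j)(v_k-v_l)=0$, and so
$$
\{A_i'(y_i)-A_j'(y_j)\}\{A_k'(y_k)-A_l'(y_l)\}=0.
$$
By analyticity one factor vanishes identically. Its two derivatives
then equal the same constant, since their arguments vary
independently. Call two colors equivalent when this happens.

Among any two disjoint pairs of colors, one pair is equivalent. So
some class has at least $m-1$ colors. On that class
$A_i(y)=q_i+\sigma(y-q_i)$, with $\sigma<1$ because $F_i''>0$.
Property 1 gives the stated form, with $\theta=\sigma/(1-\sigma)$.

Conversely, suppose that colors $2,\dots,m$ have this form. Put
$u_i=(q_i+\rho\theta p_i)/(1+\rho\theta)$. By Property 2, their
contribution to (\ref{sub}) is
$$
\rho\sum_{i\ge2}q_if_{\rho\theta}(p_i/q_i)
+\br\sum_{i\ge2}u_if_{\theta'}(s_i/u_i).
$$
For fixed $s_1$, Jensen's inequality shows that the second sum is
least when $s_i\propto u_i$. Its minimum depends only on $s_1$ and
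$p_1$. Minimizing over $s_1$ leaves a sum form.
\end{IEEEproof}

\section{Applications and implications}

\subsection{P\'olya MaxEnt}

The probabilistic approach of \cite{GN} justifies a relative entropy
by exhibiting it as a Sanov rate, from which a CoLT follows. At a
single sample size this excludes no $f$-divergence. Theorem 1 shows
that it becomes a selection principle as soon as an exchangeable
scheme can be prolonged, by any fixed proportion, with an
$f$-divergence still as its rate. The method for the original sample
is then P\'olya MaxEnt.

For instance, $f_\theta''(x)=1/\{x(1+\theta x)\}$ is a multiple of a
power of $x$ only for $\theta=0$. So no power (Tsallis) divergence
other than KL can be either of the two rates. Likewise,
$f_{\rho\theta}$ and $f_\theta$ agree near $1$ only for $\theta=0$. If
the rate per draw is to be the same $f$-divergence at both sizes,
standard MaxEnt is recovered.

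These statements concern the rate itself. Rates that are nonlinear
increasing functions of an $f$-divergence are not classified here.

\subsection{Anyons}

For uniform $q$, the P\'olya projection on a linear family is the
intermediate statistics of Acharya and Narayana Swamy \cite{ANS}, as
observed in \cite{GN}. Read the balls as one-particle states, the
$W_j$ as occupation numbers, and the colors as groups of states.

On the fermionic side, Theorem 3 shows that no exchangeable law of
integer occupation numbers, however dependent, yields this entropy for
all groupings into three classes, unless $c=-1,-\frac12,-\frac13,\dots$.
With real occupations and noninteger $\gamma>2$, the entropy can be
reproduced for up to $\lceil\gamma\rceil$ classes, and for no more.

\section{Summary}

The P\'olya divergence was found as the rate of one particular urn.
Among $f$-divergences it is the only possible rate of a fixed fraction
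of an exchangeable sample that itself has an $f$-divergence rate.
Color-blindness is a different restriction. For regular generators and
$m\ge3$ colors, it means that $e^{\beta f^*}$ can be touched from below
by Laplace transforms at $m$ points straddling zero. This condition
becomes strictly stronger with every added color.

\section{Notes on literature}

The classical characterization of the P\'olya urn is Johnson's
sufficientness postulate \cite{Za}. It is an exact condition on the
predictive probabilities, and it needs at least three colors.
Consistency of exact product forms for random partitions is treated in
\cite{GP}. Theorems 1 and 5 are in the same spirit, but they assume
only exponential rates, at two sample sizes. Property 3 belongs to the
large deviations theory of sampling without replacement and of
exchangeable arrays \cite{DZ}, \cite{Tr}. A recent discussion of the
P\'olya divergence as a perturbation of KL is in \cite{Lo}.

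That independent weights lead to $f$-divergences whose generator is a
Cram\'er transform is well known from the weighted bootstrap \cite{BB}
and from maximum entropy on the mean \cite{GG}. This representation is
the standing assumption of Broniatowski and Stummer \cite{BS}, and it
corresponds to the case $\psi=\phi$ of Theorem 2. The closest work to
Theorem 2 is that of Trashorras and Wintenberger \cite{TW}. They
compute the rate for exchangeable weights whose empirical law obeys a
large deviations principle in the Wasserstein topology. Theorem 2 goes
from the rate to the weights and needs no such assumption. Theorems 3
and 4 show that, for fixed $m$, Cram\'er transforms are not the whole
answer.

The passage from (\ref{ml}) to a minorant adapts Lindsay's gradient
condition for mixture likelihoods \cite{Li}. The set of exponents in
Theorem 3 is a Wallach set, familiar from entrywise powers of positive
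matrices \cite{FH}, \cite{Ja}. The Hankel obstruction is of that kind,
and its diagonal entries are, up to positive factors, the squared
norms of the Krawtchouk polynomials. Appendix A uses standard tools of
interpolation by exponential sums \cite{Br}.

\section{Appendix A}

Let $\phi$ be given by (\ref{phi}), with noninteger $\gamma>m-1$. Zeros
are counted with multiplicity.

\begin{lem}
If $\psi(\lambda)=\sum_{j=1}^ka_je^{w_j\lambda}$ with real $a_j,w_j$,
then $\phi-\psi$ has at most $2k$ real zeros.
\end{lem}

\begin{IEEEproof}
The operator $\prod_j(d/d\lambda-w_j)$ annihilates $\psi$. It maps
$\phi$ to $(1-b+bz)^{\gamma-k}P(z)$, where $z=e^\lambda$ and $P$ is a
polynomial of degree at most $k$. By induction,
$$
P\big((b-1)/b\big)=\gamma(\gamma-1)\cdots(\gamma-k+1)(b-1)^k\ne0.
$$
So the image has at most $k$ real zeros. By Rolle's theorem, each of
the $k$ factors lowers the number of zeros by at most one.
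\end{IEEEproof}

\begin{lem}
For any $\lambda_1<\dots<\lambda_m$ there is a minorant over
$\mathbb R_+$, with $m$ atoms, that equals $\phi$ at every $\lambda_i$.
\end{lem}

\begin{IEEEproof}
For $t\in[0,1]$, let $L_t$ be the list of $2m$ nodes
$t\lambda_1,t\lambda_1,\dots,t\lambda_m,t\lambda_m$. Call $t$
\emph{good} if there is $\psi=\sum_{j=1}^ma_je^{w_j\lambda}\le\phi$,
with $a_j>0$ and distinct real $w_j$, such that $\phi-\psi$ vanishes on
$L_t$ with multiplicities. The inequality $\psi\le\phi$ forces
$w_j\in[0,\gamma]$ and $\sum_ja_j\le1$. We show that every $t$ is good.

\emph{The value $0$ is good.} The matrix $\mathsf H$ is positive
definite. Gauss quadrature \cite{Ch} therefore gives $a_j>0$ and
distinct real $w_j$ such that $\sum_ja_jw_j^l=\phi^{(l)}(0)$ for
$l<2m$, while $\sum_ja_jw_j^{2m}<\phi^{(2m)}(0)$. Thus $\phi-\psi$ has a
zero of order $2m$ at $0$ and is positive nearby. By Lemma 1 it has no
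other zero, so $\psi\le\phi$.

\emph{The good set is open.} Vanishing on $L_t$ means that $2m$ divided
differences of $\phi-\psi$ are zero. These are smooth functions of
$(t,a,w)$. Their Jacobian in $(a,w)$ is nonsingular, because a nonzero
combination of the $e^{w_j\lambda}$ and $\lambda e^{w_j\lambda}$ has at
most $2m-1$ real zeros. So a solution continues to nearby $t$. By
Lemma 1, $\phi-\psi$ has exactly the prescribed zeros, all of even
order, and hence has constant sign. It remains positive at a fixed
point away from the nodes, so $\psi\le\phi$.

\emph{The good set is closed.} The parameters $(a,w)$ are bounded.
Along a sequence of good values tending to $t$, take a limit $\psi$.
Then $\psi\le\phi$, and $\phi-\psi$ vanishes on $L_t$. If a coefficient
were zero or two exponents coincided, Lemma 1 would allow only $2m-2$
zeros. So $t$ is good.

Hence $t=1$ is good, as required.
\end{IEEEproof}

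\end{document}
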